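# Optimal Rates for Vector-Valued Regression over Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that regression with outputs in a Hilbert space has the same minimax risk as real-valued regression, up to a constant factor, for every bounded, symmetric and star-shaped function class. The constant depends only on the ratio of the uniform bound to the noise level. It is the same for all classes, covariate distributions, sample sizes and output dimensions. The vector-valued version of a class is defined through Gaussian projections of the output, a construction that recovers vector-valued interpolation spaces and Sobolev spaces. The upper bound is a reduction which turns any scalar learning method with a guarantee under Gaussian noise into a vector-valued method with the same rate. The vector-valued noise needs only a bounded conditional second moment, and its covariance may vary arbitrarily with the covariate. When the conditional covariances share a trace-class upper bound, a second reduction covers unbounded classes and general error norms. We deduce exact dimension-free rates for neural network classes, and for Sobolev classes on which ridge regression is suboptimal with every kernel.

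## 1 Introduction

Optimal rates for real-valued regression are known for a very wide range of function classes, largely because they can be read off from metric entropy (Yang and Barron, 1999). With infinite-dimensional outputs this tool is lost: even the constant functions with values in a ball have infinite entropy.

Let $D=\{(x_i,y_i)\}_{i=1}^n$ consist of independent copies of a pair $(X,Y)$ with law $P$ on $E_X\times\mathcal Y$, where $\mathcal Y$ is a separable Hilbert space. Let $\pi$ be the law of $X$. We wish to estimate $F_*(x)=\mathbb E[Y\mid X=x]$.

Li, Meunier, Mollenhauer and Gretton (2024) showed that regularized least squares (RLS) attains the scalar rates over vector-valued interpolation spaces, whatever the dimension of $\mathcal Y$. Their lower bound projects the output onto a line, an argument that applies to any class. Their upper bound relies on two special features: the estimator is linear in the outputs, and smoothness is measured in a Hilbert norm. This leaves open whether independence of the output dimension is a feature of such methods or of the regression problem itself.

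We show that it is a feature of the problem. To a real-valued class $\mathcal F$ we associate the class $\mathcal F[\mathcal Y]$ of functions whose Gaussian projections lie in $\mathcal F$, up to a random dilation of mean square at most one. Suppose that $\mathcal F$ is symmetric, star-shaped and bounded by $b$, and that the conditional variance of the noise is at most $\sigma^2$. We prove that

$$
M_n^{\rm sc}(\mathcal F,\pi)\ \le\ M_n(\mathcal F[\mathcal Y],\pi)\ \le\ C\Big(1+\frac{b^2}{\sigma^2}\Big)M_n^{\rm sc}(\mathcal F,\pi).\tag{1}
$$

Here $M_n$ is the minimax risk in squared $L_2$-norm, $M_n^{\rm sc}$ is the scalar minimax risk under Gaussian noise, and $C$ is universal.

**Relevant applications.** Infinite-dimensional outputs occur in functional response regression, in structured prediction and in the estimation of conditional mean embeddings (Li et al., 2022). For embeddings, the noise covariance is determined by the unknown conditional law and changes with $x$. We therefore place no restriction on how it varies, and this is the main difficulty in the proof.

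**Related work.** Dimension-free optimal rates are known for ridge regression and other spectral algorithms (Li et al., 2024; Meunier et al., 2024). The empirical process approach reaches nonlinear estimators, but requires a totally bounded range in $\mathcal Y$, whose size enters the bounds (Park and Muandet, 2023). Table 1 gives an overview, and Section 7 a fuller comparison.

**Contributions of this work.**

- ***Lifting of learning methods.*** Every scalar method can be turned into a vector-valued one with the same rate (Theorem 1). The construction uses neither $\pi$ nor $\mathcal F$, so adaptivity is preserved.
- ***Oracle inequality.*** The cost of learning $F_*$ is at most the average cost of describing one Gaussian projection of it (Theorem 2). In particular, scalar entropy controls the vector-valued risk.
- ***General norms.*** If the conditional covariances share a trace-class upper bound, scalar guarantees also lift for unbounded classes and in general norms, including Sobolev norms (Theorem 3).
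- ***Lower rates.*** Equation (1) holds at every sample size, even for classes whose scalar rate is unknown (Theorem 4).
- ***Examples.*** We obtain rates without logarithmic factors for $W^{s,q}(E_X;\mathcal Y)$ and for vector-valued shallow networks (Section 6).

| | Output | Function class | Algorithm |
|---|---|---|---|
| Yang and Barron (1999) | real | bounded, entropy condition | aggregation |
| Caponnetto and De Vito (2007) | Hilbert | source condition, trace-class kernel | ridge |
| Park and Muandet (2023) | Hilbert | smooth, totally bounded range | least squares |
| Li et al. (2024), Meunier et al. (2024) | Hilbert | interpolation space | ridge, spectral |
| This work | Hilbert | any bounded balanced class | lift of any scalar method |

*Table 1: Settings covered by general analyses of regression rates.*

**Organisation of this paper.** Section 2 fixes notation and Section 3 constructs the vector-valued classes. Upper rates are in Section 4, the matching lower bound in Section 5, and examples in Section 6. Section 7 discusses earlier work. The appendices contain the proofs.

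## 2 Mathematical Preliminaries

The covariate space $E_X$ is a measurable space, and $\mathcal Y\ne\{0\}$ is a separable real Hilbert space with orthonormal basis $(d_j)$. We write $\|\cdot\|_{L_2}$ for the norms of both $L_2(\pi)$ and $L_2(\pi;\mathcal Y)$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The letter $C$ denotes universal constants.

**Gaussian slices.** Let $g=(g_j)$ be independent standard normal variables, independent of the data. For $y\in\mathcal Y$ put
$$\langle y,g\rangle:=\sum_j\langle y,d_j\rangle g_j,$$
with value $0$ if the series diverges. These variables are jointly Gaussian, with $\mathbb E_g\langle y,g\rangle\langle y',g\rangle=\langle y,y'\rangle$. Identities between them are understood almost surely.

For a finite-dimensional subspace $V$ with orthonormal basis $(v_i)$, the vector $g_V:=\sum_i\langle v_i,g\rangle v_i$ is standard Gaussian in $V$. When $y$ ranges over $V$ we use the version $\langle y,g\rangle=\langle y,g_V\rangle$.

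The *slice* of a measurable $F:E_X\to\mathcal Y$ is the real-valued function
$$F^g(x):=\langle F(x),g\rangle .$$
By Fubini's theorem, $\mathbb E_g\|F^g\|_{L_2}^2=\|F\|_{L_2}^2$. We use two classical facts.

- **(G1)** (Nelson, 1973.) Let $g'$ be an independent copy of $g$, and put $(U\psi)(g):=\mathbb E_{g'}\psi\big((g+g')/\sqrt2\big)$. Then $(\mathbb E|U\psi|^3)^{1/3}\le(\mathbb E\psi^2)^{1/2}$.
- **(G2)** (Ledoux and Talagrand, 1991, Section 3.1.) Let $Z$ be a centred Gaussian vector in a separable Banach space, and let $1\le q<\infty$. Then $(\mathbb E\|Z\|^q)^{1/q}$ and the median of $\|Z\|$ agree up to a factor depending only on $q$.

**Scalar learning methods.** A scalar method is a sequence $\mathcal A=(\mathcal A_m)$, where $\mathcal A_m$ maps $m$ points of $E_X\times\mathbb R$ to a real function on $E_X$ in a jointly measurable way. For a noise level $\sigma>0$ and a class $\mathcal F$ of measurable real functions, let

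$$
R_m(\mathcal A,\mathcal F,\pi):=\sup_{f\in\mathcal F}\mathbb E\big\|\mathcal A_m\big((x_i,f(x_i)+\sigma\xi_i)_{i\le m}\big)-f\big\|_{L_2}^2,
\qquad M_m^{\rm sc}(\mathcal F,\pi):=\inf_{\mathcal A}R_m(\mathcal A,\mathcal F,\pi),
$$

where the $x_i\sim\pi$ and $\xi_i\sim\mathcal N(0,1)$ are independent. A nonempty class is *balanced* if $af\in\mathcal F$ whenever $f\in\mathcal F$ and $|a|\le1$. Convexity is not required.

## 3 Vector-valued Function Classes

**Definition 1 (Vector-valued class).** Let $\mathcal F$ be balanced. A measurable $F:E_X\to\mathcal Y$ belongs to $\mathcal F[\mathcal Y]$ if there is a measurable $T(g)\ge0$ with $\mathbb E_gT^2\le1$ such that, for almost every $g$, the slice $F^g$ agrees $\pi$-almost everywhere with an element of $T(g)\mathcal F$.

If $f\in\mathcal F$, then $fd_1\in\mathcal F[\mathcal Y]$, with $T=|g_1|$. Taking second moments in $g$ shows that every $F\in\mathcal F[\mathcal Y]$ satisfies

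$$
\|F\|_{L_2}\le\sup_{f\in\mathcal F}\|f\|_{L_2},\qquad \|F(x)\|\le\sup_{f\in\mathcal F}\|f\|_\infty\quad\pi\text{-a.e.}\tag{2}
$$

Let $\mathfrak B$ be a separable Banach space continuously embedded in $L_2(\pi)$. We write $\mathfrak B[\mathcal Y]\subseteq L_2(\pi;\mathcal Y)$ for the completion of the finite sums $\sum_jf_jd_j$, with $f_j\in\mathfrak B$, under the norm
$$\|F\|_{\mathfrak B[\mathcal Y]}:=\big(\mathbb E_g\|F^g\|_{\mathfrak B}^2\big)^{1/2}.$$
This is the space of $\gamma$-radonifying operators from $\mathcal Y$ to $\mathfrak B$ (Hytönen et al., 2017, Chapter 9). It is separable, and the slices of its elements are centred Gaussian vectors in $\mathfrak B$. If $\mathcal F$ is the unit ball of $\mathfrak B$, then $\mathcal F[\mathcal Y]$ contains the unit ball of $\mathfrak B[\mathcal Y]$.

**Proposition 1 (Identification of the classes).**

1. If $\mathfrak B$ is a Hilbert space, then $\mathfrak B[\mathcal Y]=\mathcal Y\otimes\mathfrak B$ isometrically. In particular, the interpolation space $[\mathcal H]_X^\beta$ yields the space $[\mathcal G]^\beta$ of Li et al. (2024).
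2. Let $E_X\subset\mathbb R^d$ be a bounded domain with smooth boundary, and let $\pi$ be equivalent to the Lebesgue measure. For $s\in\mathbb N$ and $1\le q<\infty$ with $sq>d$, we have $W^{s,q}(E_X)[\mathcal Y]=W^{s,q}(E_X;\mathcal Y)$. The norms are equivalent, with constants depending only on $q$.
3. Let $\mathcal F$ be balanced, convex, closed and bounded in $L_2(\pi)$. Let $F=\int f_\omega\,v(\omega)\,\lambda(d\omega)$, where $f_\omega\in\mathcal F$ is jointly measurable, $v$ is measurable with values in $\mathcal Y$, and $\int\|v\|\,d\lambda\le1$. Then $F\in\mathcal F[\mathcal Y]$.

**Remark 1 (Conditional mean embeddings).** Let $Y=\phi(Z)$, where $\phi$ is the feature map of a kernel with $k_Z(z,z)\le1$. Then $\langle Y,g\rangle=\zeta(Z)$ for a Gaussian process $\zeta$ with covariance $k_Z$. Definition 1 thus asks for regularity of $\mathbb E[\zeta(Z)\mid X=\cdot\,]$ for a typical test function $\zeta$.

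For $\mathcal F$ as in part 3, it suffices that $Z$ has a conditional density with $p(z\mid\cdot)\in a(z)\mathcal F$ and $\int a(z)\,dz\le1$. Neither $p$ nor $k_Z$ needs to be smooth in $z$.

## 4 Upper Learning Rates

We use the following two assumptions.

$$\mathbb E\big[\|Y\|^2\mid X\big]\le S^2\quad\text{almost surely.}\tag{MOM2}$$

$$F_*\in\mathcal F[\mathcal Y]\ \text{ for a balanced class }\mathcal F.\tag{SRC}$$

**Theorem 1 (Upper learning rates).** Let $\mathcal A$ be any scalar learning method, and let $0<\sigma\le S$. There is a $\mathcal Y$-valued learning method $D\mapsto\hat F_D$, built from $(\mathcal A,\sigma,S)$ alone, with the following property. For every $n$, and all $P$ and $\mathcal F$ satisfying (MOM2) and (SRC),

$$
\mathbb E\|\hat F_D-F_*\|_{L_2}^2\le\frac{CS^2}{n}\Big(1+\max_{m\le n}\frac{m\,R_m(\mathcal A,\mathcal F,\pi)}{\sigma^2}\Big).\tag{3}
$$

If the method may also use $\pi$, the maximum can be replaced by its term $m=n$.

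Thus a scalar rate $n^{-a}\log^c n$, with $0<a\le1$ and $c\ge0$, is inherited with the same $a$ and $c$. If $\mathcal A$ adapts to a family of classes or of covariate distributions, so does its lift.

Theorem 1 is derived from an oracle inequality. In it, a *dictionary* is a jointly measurable family $(h_\theta)_{\theta\in\Theta}$ of real functions on $E_X$, indexed by a standard Borel space. The functions need not be bounded.

**Theorem 2 (Sliced oracle inequality).** Let $(h_\theta)$ be a dictionary. Let $g\mapsto\nu_g$ be a Markov kernel into $\Theta$ that depends only on $g_{V_0}$, for some finite-dimensional $V_0\subseteq\mathcal Y$. There is an estimator $\hat F_D$, built from $(h,\nu,S)$ alone, with the following property. For every $P$ satisfying (MOM2) and every Markov kernel $g\mapsto Q_g$ into $\Theta$,

$$
\mathbb E\|\hat F_D-F_*\|_{L_2}^2\le C_0\,\mathbb E_g\Big[\int\|h_\theta-F_*^g\|_{L_2}^2\,Q_g(d\theta)+\frac{S^2\,\mathrm{KL}(Q_g\|\nu_g)}{n}\Big].\tag{4}
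$$

The constant $C_0\ge1$ is universal, and $\|\hat F_D(x)\|\le S$ for all $x$.

For a countable dictionary and a fixed prior $\nu$, the right-hand side can be taken to be
$$C_0\,\mathbb E_g\inf_\theta\Big\{\|h_\theta-F_*^g\|_{L_2}^2+\frac{S^2}{n}\log\frac1{\nu(\theta)}\Big\}.$$
The infimum is inside the expectation. Each slice may use its own dictionary element, and only the average description length is paid.

**Corollary 1 (Scalar entropy suffices).** Assume (MOM2) and (SRC), and let $\Phi$ be a finite $\varepsilon$-net of $\mathcal F$ in $L_2(\pi)$. There is an estimator, built from $(\Phi,S)$ alone, with
$$\mathbb E\|\hat F_D-F_*\|_{L_2}^2\le5C_0\Big(\varepsilon^2+\frac{S^2(1+\log|\Phi|)}{n}\Big).$$

**Remark 2 (Varying covariance).** The scalar guarantee cannot simply be applied to the sliced data $(x_i,\langle y_i,g\rangle)$. Take $E_X=\mathbb N$, let $\pi$ have full support, and let the noise at $x$ be $\pm d_x$. This noise has norm one. Its slice has conditional variance $g_x^2$, which is unbounded in $x$ for almost every $g$. Our construction therefore runs $\mathcal A$ only on synthetic Gaussian labels, and uses the true outputs to weight all slices jointly.

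**Remark 3 (Confidence).** Let $\tau\ge1$ and $n\ge\ell:=\lceil32\tau\rceil$. Compute estimators $\hat F_1,\dots,\hat F_\ell$ on disjoint blocks of size $\lfloor n/\ell\rfloor$, and let $\hat F$ be their pointwise geometric median, following Minsker (2015).

Let $I$ be the set of blocks whose squared error is at most eight times its mean. By the Markov and Hoeffding inequalities, $|I|\ge3\ell/4$ with probability at least $1-e^{-\tau}$. Minimality of the median gives
$$(2|I|-\ell)\,\|\hat F(x)-F_*(x)\|\le2\sum_{i\in I}\|\hat F_i(x)-F_*(x)\|.$$
On that event, $\|\hat F-F_*\|_{L_2}^2$ is therefore at most $C\tau$ times the right-hand side of (3).

### 4.1 Rates for general norms

Fix $\pi$ and a separable Banach space $\mathfrak E$ continuously embedded in $L_2(\pi)$. In this subsection, scalar methods take values in $\mathfrak E$ and errors are measured in $\mathfrak E[\mathcal Y]$. By Proposition 1, this includes interpolation norms and Sobolev norms. The function $F_*$ may now be unbounded, and (MOM2) is replaced by

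$$\operatorname{Cov}(Y\mid X)\preceq\Sigma\ \text{ a.s., for a fixed operator }\Sigma\text{ with }\operatorname{tr}\Sigma\le\sigma^2.\tag{COV}$$

The operator $\Sigma$ need not be known. The condition holds, for example, when the noise is independent of $X$ and has second moment at most $\sigma^2$.

**Theorem 3 (General norms).** Let $\mathcal F\subseteq\mathfrak E$ be balanced, and let $\rho,\delta>0$. Suppose that $\mathcal A_n$ has $\mathfrak E$-error at most $\rho$ with probability at least $1-\delta$, for every scalar law with marginal $\pi$, regression function in $\mathcal F$ and conditional variance at most $\sigma^2$. Then there is an estimator such that
$$\|\hat F_D-F_*\|_{\mathfrak E[\mathcal Y]}\le C\rho$$
with probability at least $1-10\delta$, for every $P$ with marginal $\pi$ that satisfies (COV), (SRC) and $F_*\in\mathfrak E[\mathcal Y]$.

For Hilbert norms there is also a lift that calls $\mathcal A_n$ at most $n$ times. Let $V=\operatorname{span}(y_1,\dots,y_n)$ have dimension $r$. Draw a uniformly distributed orthonormal basis $(u_j)$ of $V$ and, independently, $\varrho>0$ with $\varrho^2\sim\chi^2_{r+2}$. Set

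$$
\hat F^{\rm rot}:=\frac1\varrho\sum_{j=1}^r\mathcal A_n\big((x_i,\varrho\langle y_i,u_j\rangle)_{i\le n}\big)\,u_j .
$$

**Proposition 2 (Random rotation).** If $\mathfrak E$ is a Hilbert space and $F_*\in\mathfrak E[\mathcal Y]$, then
$$\mathbb E\big[\|\hat F^{\rm rot}-F_*\|^2_{\mathfrak E[\mathcal Y]}\mid D\big]\le\mathbb E_g\big\|\mathcal A_n\big((x_i,\langle y_i,g\rangle)_{i\le n}\big)-F_*^g\big\|_{\mathfrak E}^2,$$
with equality when $r\ge1$.

If $\mathcal A$ is kernel ridge regression with a fixed regularization parameter, then $\hat F^{\rm rot}$ is the vector-valued RLS estimator.

**Remark 4 (Limitations).** The estimators of Theorems 1–3 are not claimed to be computationally efficient, and the constants are not optimized. Theorem 1 allows arbitrary conditional covariances, but requires a bounded $F_*$ and the $L_2$-norm. Theorem 3 removes these two restrictions under (COV). We do not prove a statement that contains both.

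## 5 Lower Bound

Let $M_n(\mathcal F[\mathcal Y],\pi)$ be the infimum over estimators of the supremum of $\mathbb E\|\hat F_D-F_*\|^2_{L_2}$. The supremum runs over all $P$ with marginal $\pi$ that satisfy (SRC) and
$$\mathbb E\big[\|Y-F_*(X)\|^2\mid X\big]\le\sigma^2\quad\text{almost surely.}\tag{VAR}$$

**Theorem 4 (Equivalence of minimax risks).** Let $\mathcal F$ be balanced, with $\|f\|_\infty\le b$ for all $f\in\mathcal F$. Then (1) holds with a universal constant $C$, for all $\mathcal Y$, $\pi$, $n$ and $\sigma>0$.

The lower bound uses only the noise $\sigma\xi d_1$, with $\xi$ standard normal. The theorem therefore holds for every noise model that contains this noise and implies (VAR). One such model is the Bernstein condition (MOM) of Li et al. (2024), with $R\ge\sigma$.

## 6 Example: Sobolev Spaces and Neural Networks

Let $E_X$ be the unit ball of $\mathbb R^d$, and let $\pi$ have a Lebesgue density between two positive constants. We assume (VAR). All implied constants are independent of $n$ and $\mathcal Y$, and the upper bounds do not require knowledge of $\pi$.

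**Corollary 2 (Sobolev rates).** Let $s\in\mathbb N$ and $1\le q<\infty$, with $sq>d$. The minimax risk over the unit ball of $W^{s,q}(E_X;\mathcal Y)$ is of exact order $n^{-2s/(2s+d)}$.

If $q<2$, every estimator that is linear in $(y_1,\dots,y_n)$ has worst-case risk at least of order $n^{-2s'/(2s'+d)}$, where $s'=s-d/q+d/2<s$.

The second statement covers RLS with any operator-valued kernel and any regularization parameter, provided that they are chosen without using the outputs. It is the vector-valued form of a classical gap (see Donoho and Johnstone, 1998).

Next, let $d\ge2$ and let $k\ge0$ be an integer. Let $\mathcal F_k$ be the $L_2$-closed symmetric convex hull of the neurons $x\mapsto(w\cdot x+c)_+^k$, with $\|w\|=1$ and $|c|\le2$. By Proposition 1, $\mathcal F_k[\mathcal Y]$ contains every network $\sum_j(w_j\cdot x+c_j)_+^k\,v_j$ built from these neurons with $\sum_j\|v_j\|\le1$, regardless of its width.

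**Corollary 3 (Neural network rates).** We have
$$M_n(\mathcal F_k[\mathcal Y],\pi)\asymp n^{-\frac{d+2k+1}{2d+2k+1}}.$$

By Remark 1, the upper rates in both corollaries apply to conditional mean embeddings with any bounded output kernel. It suffices that the conditional density has the corresponding regularity in $x$, with a norm that is integrable in $z$.

## 7 Related Work

The closest results are those of Li et al. (2022, 2024) and Meunier et al. (2024). They extend the scalar theory of Fischer and Steinwart (2020) and dispense with the trace condition of Caponnetto and De Vito (2007). They analyse specific linear algorithms on Hilbert balls. Our results concern what is statistically achievable, for arbitrary classes and algorithms. The left inequality in (1) is their projection argument. The right inequality is, to our knowledge, new.

For nonlinear methods, the size of the output usually enters the bounds:

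- Park and Muandet (2023) obtain the entropy exponent $d/m+\tau$ for $m$-smooth functions whose values and derivatives lie in a set of entropy exponent $\tau$.
- The rates of Anancharoenkij and Ponnoprat (2026) for deep feature embeddings depend on the dimension of the response.
- The contraction inequality of Maurer (2016) uses one random sign per output coordinate. The resulting complexity is infinite for the constants in an infinite-dimensional ball.

Bounds that are uniform in the output dimension exist for particular classes, such as the neural variation class of Berná et al. (2026). Corollary 1 requires no structure beyond a scalar net.

Several ingredients of our proofs come from elsewhere. Extending *linear* operators to Hilbert-valued functions by Gaussian averaging is due to Marcinkiewicz and Zygmund (1939), and our results can be read as a version for nonlinear estimators. Hsu et al. (2009) used random output projections for sparse labels.

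The form of (4) follows the index of resolvability (Barron and Cover, 1991) and PAC-Bayesian progressive mixtures (Catoni, 2004). Our weights combine product updates (Cesa-Bianchi et al., 2007) with the function $1+u+u^2/2$ of Catoni (2012). Predicting by a fixed point follows defensive forecasting (Vovk et al., 2005). Centring a prior at an earlier estimate appears in Ambroladze et al. (2006). Writing $g$ as a sum of two random directions is the self-correction device of Blum et al. (1993). Combining it with hypercontractivity is what allows us to handle a varying noise covariance without a logarithmic loss.

## References

- C. Aliprantis and K. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
- A. Ambroladze, E. Parrado-Hernández and J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NeurIPS*, 2006.
- T. Anancharoenkij and D. Ponnoprat. Conditional counterfactual mean embeddings: doubly robust estimation and learning rates. arXiv:2602.04736, 2026.
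- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- P. Berná, A. Falcó and D. Mondéjar. Resolution-consistent greedy neural approximation on infinite-dimensional spaces. arXiv:2608.20812, 2026.
- M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Stat.*, 2012.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
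- D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- D. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.
- S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.
- D. Hsu, S. Kakade, J. Langford and T. Zhang. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.
- T. Hytönen, J. van Neerven, M. Veraar and L. Weis. *Analysis in Banach Spaces*, Vol. II. Springer, 2017.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.
- Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *JMLR*, 2024.
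- J. Marcinkiewicz and A. Zygmund. Quelques inégalités pour les opérations linéaires. *Fund. Math.*, 1939.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton and Z. Li. Optimal rates for vector-valued spectral regularization learning algorithms. *NeurIPS*, 2024.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- J. Park and K. Muandet. Towards empirical process theory for vector-valued functions: metric entropy of smooth function classes. *ALT*, 2023.
- J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

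# Appendices

Appendix A proves the oracle inequality, and Appendix B deduces Theorem 1 and Corollary 1 from it. Appendix C proves Theorem 4. Appendix D treats general norms, and Appendix E the examples.

## A Proof of Theorem 2

Dividing the outputs and the dictionary by $S$, we may assume $S=1$. Then $\|F_*(x)\|\le1$ for $\pi$-almost all $x$. We may also assume that the right-hand side of (4) is finite.

**Structure of the proof.** We process the observations sequentially, keeping one distribution over the dictionary for each $g$. All slices share one vector-valued prediction, chosen so that their average logarithmic weight cannot grow in expectation. The weight of a good approximation to $F_*^g$, however, grows in proportion to the squared prediction error. Comparing the two statements gives (4).

### A.1 Self-correction

Let $g'$ be an independent copy of $g$, and put $g_\pm:=(g\pm g')/\sqrt2$. Both have the law of $g$, and $g=(g_++g_-)/\sqrt2$. Define probability measures on $\Theta^2$ and $\Theta^4$ by
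$$\bar Q_g:=\mathbb E_{g'}[Q_{g_+}\otimes Q_{g_-}],\qquad\tilde Q_g:=\bar Q_g\otimes\bar Q_g.$$
Define $\tilde\nu_g$ from $\nu$ in the same way. It depends only on $g_{V_0}$. By joint convexity and additivity of the divergence,

$$\mathbb E_g\mathrm{KL}(\tilde Q_g\|\tilde\nu_g)\le4\,\mathbb E_g\mathrm{KL}(Q_g\|\nu_g).\tag{5}$$

For $\vartheta=(\theta_1,\dots,\theta_4)$, $x\in E_X$ and $\mu\in\mathcal Y$, put
$$a_1:=\frac{h_{\theta_1}(x)+h_{\theta_2}(x)}{\sqrt2}-\langle\mu,g\rangle,\qquad a_2:=\frac{h_{\theta_3}(x)+h_{\theta_4}(x)}{\sqrt2}-\langle\mu,g\rangle,$$
and let $a:=\operatorname{clip}(\operatorname{median}(a_1,a_2,0))$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. The median lies between $a_1$ and $a_2$, and its modulus is at most $\min(|a_1|,|a_2|)$. Hence

$$a^2\le|a_1||a_2|,\qquad|a-\operatorname{clip}(s)|\le\max_{i=1,2}|a_i-s|\quad\text{for all }s\in\mathbb R.\tag{6}$$

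### A.2 The estimator

Let $V_t:=V_0+\operatorname{span}(y_1,\dots,y_t)$. We construct probability measures $p_{t,g}$ on $\Theta^4$ that depend only on the first $t-1$ observations and on $g_{V_{t-1}}$. We start from $p_{1,g}:=\tilde\nu_g$.

*Prediction.* Fix $x$. Write $V=V_{t-1}$, and let $\mathbb B$ be its closed unit ball. For $\mu\in\mathbb B$, set
$$v(g):=\int a^2\,dp_{t,g},\qquad\bar v:=\mathbb E_gv(g),\qquad w(g):=\min\big\{1,3\sqrt{\bar v/v(g)}\big\},$$
with $w(g)=1$ if $v(g)=0$. By definition and by Markov's inequality,

$$w^2v\le9\bar v,\qquad\mathbb P_g(w<1)\le1/9.\tag{7}$$

Define
$$\Gamma(\mu):=\mathbb E_g\Big[w(g)\Big(\int a\,dp_{t,g}\Big)g_V\Big]\in V.$$

The map $\Gamma$ is continuous. Indeed, $\int a\,dp_{t,g}$, $v(g)$ and $\bar v$ are continuous in $\mu$ by bounded convergence. The product $w\int a\,dp_{t,g}$ is therefore continuous wherever $v(g)>0$. It is also continuous where $v(g)=0$, because its modulus is at most $\sqrt{v(g)}$. Dominated convergence now applies.

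By Brouwer's theorem, some $\mu\in\mathbb B$ equals the projection of $\mu+\Gamma(\mu)$ onto $\mathbb B$. For this $\mu$ we have $\langle\Gamma(\mu),y-\mu\rangle\le0$ for all $y\in\mathbb B$. If $y\perp V$, then $\langle y,g\rangle$ is centred and independent of $g_V$. Projecting onto $V$, we obtain

$$\mathbb E_g\Big[w(g)\,\langle y-\mu,g\rangle\int a\,dp_{t,g}\Big]\le0\qquad\text{for all }y\in\mathcal Y\text{ with }\|y\|\le1.\tag{8}$$

Let $\mu_t(x)$ be such a fixed point. In Gram–Schmidt coordinates on $V$, the fixed points minimise a function that is continuous in $\mu$ and measurable in $x$ and the data. The choice can thus be made measurably (Aliprantis and Border, 2006, Theorem 18.19).

*Update.* Let $\eta:=10^{-4}$. With $a$ and $w$ evaluated at $x=x_t$ and $\mu=\mu_t(x_t)$, put
$$z:=\langle y_t-\mu,g\rangle,\qquad u:=\eta\,w\,a\,z,\qquad L_t:=1+u+\tfrac12u^2-18\eta^2a^2.$$
Let $p_{t+1,g}$ be proportional to $L_t\,p_{t,g}$. It depends on $g$ only through $g_{V_t}$, as required. Since $\frac14\le L_t\le1+|z|+z^2$, all logarithms below are integrable.

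The estimator is $\hat F_D:=\frac1n\sum_{t=1}^n\mu_t$.

### A.3 Bounding the total weight

Let $\mathbb E_t$ denote expectation over $y_t$, given $x_t$ and the past. Put $\Delta:=F_*(x_t)-\mu_t(x_t)$. Then $\|\Delta\|\le2$ and $\mathbb E_t\|y_t-\mu\|^2\le4$.

Use $\log s\le s-1$. The term linear in $u$ is nonpositive by (8) with $y=F_*(x_t)$, and the quadratic term is bounded by (7). This gives

$$\mathbb E_t\mathbb E_g\log\int L_t\,dp_{t,g}\le\frac{\eta^2}2\cdot9\bar v\cdot4-18\eta^2\bar v=0.\tag{9}$$

### A.4 Bounding the weight of the comparator

Since $(1+u+u^2/2)(1-u+u^2/2)\ge1$, we have $\log(1+u+u^2/2)\ge u-u^2/2$. Moreover, $1+u+u^2/2\ge1/2$, and $\log(1-s)\ge-2s$ on $[0,1/2]$. Therefore

$$\log L_t\ge u-\tfrac12u^2-72\eta^2a^2.\tag{10}$$

Write $\tilde{\mathbb E}$ for expectation over $g$ and $\vartheta\sim\tilde Q_g$, with the data held fixed. Set
$$\epsilon_t^2:=\mathbb E_g\int\big(h_\theta(x_t)-F_*^g(x_t)\big)^2\,Q_g(d\theta),\qquad e_i:=a_i-\langle\Delta,g\rangle.$$
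Under $\tilde{\mathbb E}$, we may generate $\theta_1\sim Q_{g_+}$ and $\theta_2\sim Q_{g_-}$. Then

$$e_1=\frac{\big(h_{\theta_1}(x_t)-F_*^{g_+}(x_t)\big)+\big(h_{\theta_2}(x_t)-F_*^{g_-}(x_t)\big)}{\sqrt2}.\tag{11}$$

Hence $\tilde{\mathbb E}e_1^2=\tilde{\mathbb E}e_2^2\le2\epsilon_t^2$.

*The linear term.* The event $|\langle\Delta,g\rangle|\ge\|\Delta\|/2$ has probability at least $0.617$. By (7), its intersection with $\{w=1\}$ has probability greater than $1/2$. The quantity $w\langle\Delta,g\rangle\operatorname{clip}(\langle\Delta,g\rangle)$ is always nonnegative. On this intersection it is at least $\|\Delta\|^2/4$, because $\|\Delta\|/2\le1$. By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E_t\tilde{\mathbb E}u=\eta\,\tilde{\mathbb E}\big[w\,a\,\langle\Delta,g\rangle\big]\ge\eta\Big(\frac{\|\Delta\|^2}8-2\epsilon_t\|\Delta\|\Big)\ge\eta\Big(\frac{\|\Delta\|^2}{16}-16\epsilon_t^2\Big).\tag{12}$$

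*The quadratic terms.* We must exclude that the approximation error concentrates on those $g$ for which $z^2$ is large. Given $g$, the variables $a_1$ and $a_2$ are independent and identically distributed under $\tilde Q_g$. Thus (6) yields
$$\int a^2\,d\tilde Q_g\le A(g)^2,\qquad A(g):=\int|a_1|\,d\bar Q_g.$$

Put $\psi(g):=\int|h_\theta(x_t)-F_*^g(x_t)|\,Q_g(d\theta)$, so that $\mathbb E_g\psi^2\le\epsilon_t^2$. By (11),
$$A(g)\le|\langle\Delta,g\rangle|+\sqrt2\,(U\psi)(g).$$
Hypercontractivity (G1) and $(\mathbb E|g_1|^3)^{1/3}\le\sqrt2$ give
$$(\mathbb E_gA^3)^{2/3}\le2(\|\Delta\|+\epsilon_t)^2\le4(\|\Delta\|^2+\epsilon_t^2).$$
We also have $(\mathbb E_gz^6)^{1/3}=15^{1/3}\|y_t-\mu\|^2$. Hölder's inequality with exponents $3/2$ and $3$ now shows that

$$\tilde{\mathbb E}a^2\le4(\|\Delta\|^2+\epsilon_t^2),\qquad\mathbb E_t\tilde{\mathbb E}[a^2z^2]\le40(\|\Delta\|^2+\epsilon_t^2).\tag{13}$$

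Insert (12) and (13) into (10). Since $w\le1$, the quadratic terms subtract at most $308\eta^2(\|\Delta\|^2+\epsilon_t^2)$. As $308\eta<1/32$, we obtain

$$\mathbb E_t\tilde{\mathbb E}\log L_t\ge\eta\Big(\frac{\|\Delta\|^2}{32}-17\epsilon_t^2\Big).\tag{14}$$

### A.5 Conclusion

For fixed data and fixed $g$, the function $\sum_t\log L_t$ is bounded in $\vartheta$. The Donsker–Varadhan inequality and telescoping give

$$
\int\sum_{t=1}^n\log L_t\,d\tilde Q_g-\mathrm{KL}(\tilde Q_g\|\tilde\nu_g)\le\log\int\prod_{t=1}^nL_t\,d\tilde\nu_g=\sum_{t=1}^n\log\int L_t\,dp_{t,g}.
$$

Take expectations, and apply (5), (9) and (14). The point $x_t$ is independent of the function $\mu_t$, so

$$
\frac1n\sum_{t=1}^n\mathbb E\|\mu_t-F_*\|_{L_2}^2\le544\,\mathbb E_g\!\int\|h_\theta-F_*^g\|_{L_2}^2\,Q_g(d\theta)+\frac{128}{\eta n}\,\mathbb E_g\mathrm{KL}(Q_g\|\nu_g).
$$

Jensen's inequality gives (4), with $C_0=128/\eta$. ∎

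## B Proofs of Theorem 1 and Corollary 1

Let $T$ be the dilation of $F_*$ from Definition 1. Let $J=J(g)$ be the least integer $j\ge0$ with $2^j\ge T(g)$. Then $4^J\le1+4T^2$, and so

$$\mathbb E_g\big[(J+1)\log2\big]\le\mathbb E_g4^J\le5.\tag{15}$$

**Proof of Corollary 1.** Use the dictionary $\{2^j\varphi:j\ge0,\ \varphi\in\Phi\}$, with prior weights $2^{-j-1}/|\Phi|$. Let $Q_g$ be the point mass at $(J,\varphi)$, where $\varphi\in\Phi$ is nearest to $2^{-J}F_*^g$. The squared approximation error is at most $4^J\varepsilon^2$, and the divergence equals $(J+1)\log2+\log|\Phi|$. Apply (4) and (15). ∎

**Proof of Theorem 1.** For $n=1$, the zero estimator suffices. For $n\ge2$, let $K$ be the largest integer with $2^{K+2}-2\le n$. Then $2^K>n/8$.

We use stages $k=0,\dots,K$ on disjoint parts of the sample. Stage $k$ receives $2^k$ observations and $N_k:=2^k$ further covariates. If $\pi$ is known, we instead simulate $N_k:=n$ fresh covariates at each stage. This extra randomness can be averaged out at the end without increasing the risk.

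Let $G_{-1}:=0$. Let $G_k$ be the output of stage $k$, and put $r_k:=\mathbb E\|G_k-F_*\|_{L_2}^2$.

*Construction of stage $k$.* Write $N=N_k$, and let $x_1',\dots,x_N'$ be the additional covariates. Define scales $\tau_j>0$ by
$$\tau_j^2:=4^j\,\frac{2C_0S^2N}{\sigma^22^k}\ \ge\ 4^j.$$
On $\Theta=\mathbb N_0\times\mathbb R^N$, consider the dictionary
$$h_{(j,\zeta)}:=\tau_j\,\mathcal A_N\big((x_i',\zeta_i)_{i\le N}\big).$$

Under the prior $\nu_g$, the index $j$ has probability $2^{-j-1}$. Given $j$, the $\zeta_i$ are independent with laws $\mathcal N\big(G_{k-1}^g(x_i')/\tau_j,\sigma^2\big)$. This prior depends only on $g_{V_0}$, where $V_0=\operatorname{span}\{G_{k-1}(x_i'):i\le N\}$.

Let $G_k$ be the estimator of Theorem 2, computed from the $2^k$ observations of this stage. We output $\hat F_D:=G_K$. The class $\mathcal F$ plays no role in this construction.

*Analysis.* Condition on the earlier stages and on the $x_i'$. Apply (4) with the kernel $Q_g$ under which $j=J(g)$ and the $\zeta_i$ are independent with laws $\mathcal N\big(F_*^g(x_i')/\tau_J,\sigma^2\big)$.

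Since $\tau_J\ge T$ and $\mathcal F$ is balanced, $F_*^g/\tau_J$ agrees almost everywhere with a member of $\mathcal F$. For fixed $g$, the pairs $(x_i',\zeta_i)$ are therefore an exact sample from the scalar Gaussian model. After averaging over the $x_i'$, the approximation term in (4) is at most
$$\mathbb E_g[\tau_J^2]\,R_N\le5\tau_0^2R_N,\qquad R_N:=R_N(\mathcal A,\mathcal F,\pi).$$

The divergence equals
$$\mathrm{KL}(Q_g\|\nu_g)=(J+1)\log2+\frac1{2\sigma^2\tau_J^2}\sum_{i=1}^N\big\langle F_*(x_i')-G_{k-1}(x_i'),g\big\rangle^2.$$
The $x_i'$ are independent of $G_{k-1}$, and $\tau_J\ge\tau_0$. The mean of the divergence is thus at most $5+Nr_{k-1}/(2\sigma^2\tau_0^2)$.

By the choice of $\tau_0$, inequality (4) becomes
$$r_k\le5C_0\tau_0^2R_N+\frac{5C_0S^2}{2^k}+\frac{r_{k-1}}4\le\frac\Lambda{2^k}+\frac{r_{k-1}}4,$$
where
$$\Lambda:=10C_0^2S^2\Big(1+\max_{k\le K}\frac{N_kR_{N_k}}{\sigma^2}\Big).$$
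Since $r_{-1}\le S^2\le4\Lambda$, induction gives $r_k\le2\Lambda/2^k$. Hence $r_K\le16\Lambda/n$, which proves both assertions. ∎

## C Proof of Theorem 4

*Lower bound.* For $f\in\mathcal F$, the law of $Y=(f(X)+\sigma\xi)d_1$ satisfies (SRC) and (VAR). On these laws, any estimator $\hat F_D$ defines a scalar estimator $\langle\hat F_D(\cdot),d_1\rangle$ whose error is no larger. Hence $M_n\ge M_n^{\rm sc}$.

*Upper bound.* By (2), condition (MOM2) holds with $S^2=\sigma^2+b^2$. The version of Theorem 1 with known $\pi$ gives
$$M_n\le C_1\big(\sigma^2/n+M_n^{\rm sc}\big),\qquad C_1:=C(1+b^2/\sigma^2)\ge1.$$
Put $\rho:=\sup_{f\in\mathcal F}\|f\|_{L_2}$ and $\omega:=\min(\rho^2,\sigma^2/n)$. By (2), the zero estimator gives $M_n\le\rho^2$. Together, the two bounds show that $M_n\le C_1(\omega+M_n^{\rm sc})$.

It remains to bound $\omega$. Since $\mathcal F$ is balanced, it contains $0$ and some $f$ with $\|f\|_{L_2}^2=\omega/2$. The two corresponding Gaussian sample laws have divergence $n\omega/(4\sigma^2)\le1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Le Cam's two-point bound gives $M_n^{\rm sc}\ge\|f\|_{L_2}^2/16=\omega/32$. Therefore $M_n\le33C_1M_n^{\rm sc}$. ∎

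## D Proofs of Section 4.1

**Proof of Theorem 3.** For almost every $g$, the series $\sum_jg_j\langle Y,d_j\rangle$ converges in $L_2(P)$, and $\Sigma^{1/2}g:=\sum_jg_j\Sigma^{1/2}d_j$ converges in $\mathcal Y$. Passing to the limit from partial sums, the scalar response $\langle Y,g\rangle$ has regression function $F_*^g$ and conditional variance at most $\|\Sigma^{1/2}g\|^2$. The last quantity has mean $\operatorname{tr}\Sigma\le\sigma^2$.

Call $g$ admissible if $T(g)\le5$ and $\|\Sigma^{1/2}g\|\le5\sigma$. By Markov's inequality, this has probability at least $0.92$. Put
$$\hat f_g:=5\,\mathcal A_n\big((x_i,\langle y_i,g\rangle/5)_{i\le n}\big).$$
For almost every admissible $g$, we have $\|\hat f_g-F_*^g\|_{\mathfrak E}\le5\rho$ with probability at least $1-\delta$ over $D$. By Fubini's theorem and Markov's inequality, with probability at least $1-10\delta$ over $D$,

$$\mathbb P_g\big(\|\hat f_g-F_*^g\|_{\mathfrak E}\le5\rho\big)\ge0.82.\tag{16}$$

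Fix a dense sequence in $\mathfrak E[\mathcal Y]$. Let $\hat F_D$ be its first element $F$ with
$$\mathbb P_g\big(\|\hat f_g-F^g\|_{\mathfrak E}\le6\rho\big)\ge3/4,$$
or $0$ if there is none. Under (16), Chebyshev's inequality shows that every $F$ close enough to $F_*$ qualifies. It follows that $\|(\hat F_D-F_*)^g\|_{\mathfrak E}\le11\rho$ with probability greater than $1/2$ over $g$. For fixed $D$ this slice is a centred Gaussian vector, so (G2) completes the proof. ∎

**Proof of Proposition 2.** Let $F_\perp$ be the component of $F_*$ with values in $V^\perp$. For $v\in V$, put
$$\psi(v):=\big\|\mathcal A_n\big((x_i,\langle y_i,v\rangle)_{i\le n}\big)-\langle F_*(\cdot),v\rangle\big\|_{\mathfrak E}^2.$$
The slice $F_\perp^g$ is centred and independent of $g_V$. The right-hand side of the claim therefore equals $\|F_\perp\|_{\mathfrak E[\mathcal Y]}^2+\mathbb E\psi(g_V)$. By orthogonality,
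$$\|\hat F^{\rm rot}-F_*\|_{\mathfrak E[\mathcal Y]}^2=\|F_\perp\|_{\mathfrak E[\mathcal Y]}^2+\varrho^{-2}\sum_{j=1}^r\psi(\varrho u_j).$$
This settles the case $r=0$. For $r\ge1$, the density of $\chi^2_{r+2}$ at $s$ is $s/r$ times that of $\chi^2_r$. Hence $r\,\mathbb E[\varrho^{-2}\psi(\varrho u_1)]=\mathbb E\psi(g_V)$. ∎

## E Proofs of Sections 3 and 6

**Proof of Proposition 1.** Part 1 follows from $\mathbb E\|\sum_jg_jf_j\|_{\mathfrak B}^2=\sum_j\|f_j\|_{\mathfrak B}^2$.

For part 2, let $F$ be a finite sum. Then $\partial^\alpha F^g(x)$ has law $\mathcal N(0,\|\partial^\alpha F(x)\|^2)$. Integrating over $x$ and summing over $|\alpha|\le s$ gives
$$\mathbb E_g\|F^g\|_{W^{s,q}(E_X)}^q=\mathbb E|g_1|^q\,\|F\|_{W^{s,q}(E_X;\mathcal Y)}^q.$$
By (G2), the two norms are equivalent on finite sums. Finite sums are dense in $W^{s,q}(E_X;\mathcal Y)$, because coordinate projections converge by dominated convergence.

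For part 3, we have $F^g=\int f_\omega\langle v(\omega),g\rangle\,\lambda(d\omega)$ almost surely. Put $T:=\int|\langle v(\omega),g\rangle|\,\lambda(d\omega)$. Minkowski's inequality gives $\mathbb ET^2\le1$. If $T=0$, then $F^g=0$. If $T>0$, then $F^g/T$ is an average of functions $\pm f_\omega$, and so lies in the closed convex set $\mathcal F$. ∎

**Proof of Corollaries 2 and 3.** Both scalar classes are balanced and uniformly bounded. Their log-covering numbers in the Lebesgue $L_2$-norm are of exact order $\varepsilon^{-\kappa}$, where

- $\kappa=d/s$ for a Sobolev ball (Birman and Solomyak, 1967; Edmunds and Triebel, 1996);
- $\kappa=2d/(d+2k+1)$ for $\mathcal F_k$ (Siegel and Xu, 2024).

Proposition 1, inequality (2) and Corollary 1 with $\varepsilon\asymp n^{-1/(2+\kappa)}$ give the upper rate $n^{-2/(2+\kappa)}$. For a scalar class whose entropy has this exact order, the minimax risk under Gaussian noise is at least of order $n^{-2/(2+\kappa)}$ (Yang and Barron, 1999). The embedding $f\mapsto fd_1$ of Appendix C transfers this lower bound.

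It remains to treat linear estimators. On data $y_l=\zeta_ld_1$, with $\zeta_l=f(x_l)+\sigma\xi_l$, such an estimator satisfies $\langle\hat F_D,d_1\rangle=\sum_l\zeta_lc_l$. The functions $c_l$ depend only on the covariates.

Take $N\asymp h^{-d}$ disjointly supported translates $e_1,\dots,e_N$ of a smooth bump of width $h$, normalised in $L_2(\pi)$. There is an amplitude $a\asymp h^{s'}$ such that every $ae_i$ lies in the unit ball of $W^{s,q}$. Put $c_{il}:=\langle c_l,e_i\rangle_{L_2}$. There are two cases.

- Suppose that $\mathbb E\sum_lc_{il}^2>1/(4n)$ for every $i$. By Bessel's inequality, the risk at $f=0$ is at least $\sigma^2N/(4n)$.
- Otherwise, the Cauchy–Schwarz inequality gives $\mathbb E\sum_lc_{il}e_i(x_l)\le1/2$ for some $i$. The squared bias at $f=ae_i$ is then at least $a^2/4$.

The worst-case risk is thus at least $\frac14\min(a^2,\sigma^2N/n)$. Choosing $h\asymp n^{-1/(2s'+d)}$ completes the proof. ∎
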